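# Implementing the backward method for the heat flow from samples: A threshold at $n^{\Theta(1/\epsilon)}$ in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unadjusted Langevin algorithm (ULA) would be unbiased if its Gaussian noise were replaced by the backward (JKO) method for negative entropy. We ask how many independent samples of the current measure it takes to implement this step, or its forward counterpart, better than Gaussian noise does. We consider targets on $\mathbb R^n$ whose potential has Hessian between $\frac12I$ and $2I$, step sizes $C/\sqrt n\le\epsilon\le\frac14$, and the inputs that these steps receive at stationarity. Gaussian noise uses one sample and has Wasserstein error $O(\epsilon^{3/2}\sqrt n)$. We prove that any method that sees only $n^{1/\epsilon}$ samples has worst-case error $\Omega(\epsilon^{3/2}\sqrt n)$, whatever its running time, while $n^{O(1/\epsilon)}$ samples reduce the error by any fixed factor. For the forward method we find the optimal error, up to constants, for all sample sizes up to $n^{c\sqrt n}$. The hard targets are regularized spherical spin glasses.

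## 1 Introduction

This paper concerns the cost of removing the bias of ULA. Wibisono (2018) explained that bias by viewing ULA as a splitting method for relative entropy: a gradient step for the potential, followed by the heat flow. The Forward-Backward (FB) algorithm replaces the heat flow by its backward method, the proximal step of Jordan et al. (1998), and then the target is conserved exactly. Wibisono identified the obstacle as our inability to implement the backward method, or the forward one, beyond Gaussian data. This was an observation about known algorithms, and it leaves a quantitative question:

> *How many samples does it take to run the backward method for the heat flow more accurately than by adding Gaussian noise?*

A good implementation would be valuable. Salim et al. (2020) proved that exact FB converges at the Euclidean rates for convex potentials, and Di Marino et al. (2025) analyzed it with inexact proximal steps. Mokrov et al. (2021) and Fan et al. (2022) compute JKO steps from samples with neural networks. Xu and Li (2024) found an analytic obstruction to the forward method, which can lose regularity when iterated. We know of no earlier quantitative lower bound that covers all implementations of either step from samples.

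We give one, and show that its exponent has the right order. For well-conditioned log-concave targets and $C/\sqrt n\le\epsilon\le\frac14$, no method with $n^{1/\epsilon}$ samples improves on the worst-case error of Gaussian noise by more than a constant factor. With $n^{O(1/\epsilon)}$ samples, any fixed improvement is possible; see Theorem 1. Below this threshold, ULA is therefore an optimal implementation of one FB step at stationarity, up to a constant. The worst-case bias of ULA on these targets has order $\epsilon\sqrt n$ (Wibisono, 2018; Pedrotti and Whalley, 2026), so our range of $\epsilon$ is the range in which that bias is large. At its lower end the threshold is $\exp(\Theta(\sqrt n\log n))$.

Lower bounds for estimation do not answer the question. Wibisono et al. (2024) found the minimax rate for score estimation in fixed dimension, and Bizeul and Klartag (2025) studied the learning of Lipschitz functions in high dimension. But an implementation only has to output one point with the right law. The identity map and the heat flow are implemented exactly with one sample, however hard the measure is to learn. (See Axelrod et al. (2020) for another separation between sampling and learning.) The recent lower bounds of Chen et al. (2026) are of a different kind, since each concerns one specific discretization.

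Why is the backward method hard? Perturb a Gaussian potential by a random polynomial of even degree $p$ in the direction $x/\|x\|$. The gradient step amplifies the perturbation by about $1+\epsilon p$, and the backward method must undo this. With fewer than $n^{cp}$ samples the polynomial is invisible. All a method can do is choose the overlaps $q_i$ of its output with the samples, which multiplies the perturbation by $\sum_iq_i^p$. We arrange that the data look the same for degrees $p$ and $2p$. Doubling the degree takes this small factor to at most its square, whereas the required factor only halves. So the method fails for one of the two degrees.

## 2 Implementing a step in the space of measures

Let $\mathcal C$ be the class of probability densities $\nu=e^{-f}$ on $\mathbb R^n$ such that $\nabla f$ is Lipschitz, $\nabla f(0)=0$, and
$$\tfrac12I\preceq\nabla^2f\preceq2I\quad\text{almost everywhere.}$$
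We write $H(\rho)=-\int\rho\log\rho$ for entropy, $H_\nu(\rho)=\int\rho\log\frac\rho\nu$ for relative entropy, and $J_\nu(\rho)=\mathbb E_\rho\|\nabla\log\frac\rho\nu\|^2$ for relative Fisher information. Let $\gamma=\mathcal N(0,I)$. Throughout, $n\ge5$ and $0<\epsilon\le\frac14$. The letters $c,C$ denote positive universal constants that may change between lines.

### 2.1 The forward and backward methods for the heat flow

The two methods are
$$\mathsf F_\epsilon(\rho)=(I-\epsilon\nabla\log\rho)_\#\rho,\qquad \mathsf B_\epsilon(\mu)=\arg\min_\rho\Big\{-H(\rho)+\frac1{2\epsilon}W_2(\rho,\mu)^2\Big\}.$$
FB is the iteration $\rho\mapsto\mathsf B_\epsilon((I-\epsilon\nabla f)_\#\rho)$. It conserves the target:
$$\mathsf B_\epsilon(\mu_\nu)=\nu,\qquad\text{where }\mu_\nu=(I-\epsilon\nabla f)_\#\nu.\tag{1}$$
We recall the proof in §A.1. The adjoint Backward-Forward algorithm, at its fixed point, applies $\mathsf F_\epsilon$ to $\nu$ itself. We test implementations on these two inputs.

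### 2.2 Methods with $N$ samples

An *$N$-sample method* is a Markov kernel $A$ from $(\mathbb R^n)^N$ to $\mathbb R^n$. It may depend on $n$ and $\epsilon$, but not on $f$. We write $A[\rho]$ for the law of its output when the inputs are independent with law $\rho$. The optimal errors are
$$\mathcal E_{\mathsf B}(N)=\inf_A\sup_{\nu\in\mathcal C}W_2(A[\mu_\nu],\nu),\qquad\mathcal E_{\mathsf F}(N)=\inf_A\sup_{\nu\in\mathcal C}W_2(A[\nu],\mathsf F_\epsilon(\nu)).$$

**Example 1 (Gaussian noise).** Let $N=1$ and add $\mathcal N(0,2\epsilon I)$ noise to the input. Using this method in FB gives ULA. By a standard coupling (§A.2), both of its errors are at most $6\epsilon^{3/2}\sqrt n$.

**Example 2 (Particle methods).** Take $N$ independent particles. Fit a score or a transport map to them, or let them interact in any other way that does not query $f$. Move them and return the first one. This is an $N$-sample method.

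### 2.3 The threshold

**Theorem 1.** *Let $N\ge1$ and $K=\max\{\frac{\log N}{\log n},\frac1\epsilon\}$. If $K\le c\sqrt n$, then*
$$\frac{c\sqrt n}{K^{3/2}}\le\mathcal E_{\mathsf B}(N)\le C\epsilon\sqrt{\frac nK},\qquad\qquad c\,\epsilon\sqrt{\frac nK}\le\mathcal E_{\mathsf F}(N)\le C\epsilon\sqrt{\frac nK}.$$
*The upper bounds hold without the restriction on $K$.*

Suppose $\epsilon\ge C/\sqrt n$. Then both errors are $\Theta(\epsilon^{3/2}\sqrt n)$ throughout $1\le N\le n^{1/\epsilon}$. For any $0<\eta<1$, both are at most $\eta\,\epsilon^{3/2}\sqrt n$ once $N\ge n^{C/(\eta^2\epsilon)}$. We prove the lower bounds in §3 and the upper bounds in §4.

The lower bound has the following consequence for the bias.

**Corollary 2.** *Let $\epsilon\ge C/\sqrt n$, and let $A$ be a method with $N\le n^{1/\epsilon}$ samples. There is $\nu\in\mathcal C$ that is not conserved by $\Phi(\rho)=A[(I-\epsilon\nabla f)_\#\rho]$. If moreover $\rho\mapsto A[\rho]$ is $\Lambda$-Lipschitz in $W_2$, then every fixed point $\tilde\nu$ of $\Phi$ satisfies $W_2(\tilde\nu,\nu)\ge c\,\epsilon^{3/2}\sqrt n/(1+\Lambda)$.*

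Indeed, Theorem 1 gives $\nu$ with $W_2(\Phi(\nu),\nu)\ge c\epsilon^{3/2}\sqrt n$. Since $I-\epsilon\nabla f$ is $1$-Lipschitz, the triangle inequality gives $W_2(\Phi(\nu),\nu)\le(1+\Lambda)W_2(\tilde\nu,\nu)$. The heat flow has $\Lambda=1$, and so does the exact backward method (arXiv:2612.21134).

Far above the threshold, our two bounds for the backward method do not match.

**Question 1.** *What is the order of $\mathcal E_{\mathsf B}(n^k)$ when $k\gg1/\epsilon$?*

## 3 Targets that hide their gradient

In this section and Appendix B, $o(1)$ is a quantity that tends to zero as $K/\sqrt n\to0$, uniformly in $\epsilon$, $N$ and $A$. Since $K\ge4$, this limit forces $n\to\infty$. "With high probability" (whp) means with probability $1-o(1)$.

### 3.1 A random target

For a small universal constant $c_0\le\frac1{100}$, set
$$p_0=100\lceil K\rceil,\qquad p\in\{p_0,2p_0\},\qquad\sigma=\frac{c_0}{\sqrt{p_0}},\qquad\beta=\sigma\sqrt{\frac np}.$$
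Then $p\ge400$, $\epsilon p\ge100$, $N\le n^{p/100}$ and $\beta\to\infty$. Note that $\sigma$ is the same for both values of $p$.

Let $\Gamma$ be a standard Gaussian tensor in $(\mathbb R^n)^{\otimes p}$, and define
$$g(u)=\langle\Gamma,u^{\otimes p}\rangle,\qquad G(x)=\beta g(x/\|x\|),\qquad G(0)=0.$$
This is the pure spherical $p$-spin model. For a unit vector $u$, let $\sqrt p\,\xi(u)$ be the spherical gradient of $g$ at $u$. Then $\xi(u)$ is a standard Gaussian vector in $u^\perp$, and
$$\nabla G(ru)=\sigma\sqrt n\,\xi(u)/r.\tag{2}$$

The Hessian of $G$ is not small everywhere, so we modify $G$ on a small set. Call $x$ *regular* if $\|x\|\ge\frac12\sqrt n$ and
$$|G(y)-G(x)-\langle\nabla G(x),y-x\rangle|\le\tfrac14\|y-x\|^2\qquad\text{for all }y\in\mathbb R^n.\tag{3}$$

**Lemma 3.** *(a) If $c_0$ is small enough, each fixed $x$ with $\|x\|\ge\frac12\sqrt n$ is regular with probability at least $1-e^{-n}$.*

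*(b) There is a function $\tilde G$, depending continuously on $\Gamma$, such that $\sup|\tilde G|\le\sup|G|$ and the probability density $\nu_\Gamma\propto e^{\tilde G}\gamma$ lies in $\mathcal C$. At every regular point, $\tilde G=G$ and $\nabla\tilde G=\nabla G$.*

See §B.1 for the proof.

### 3.2 What the samples reveal

We compare two laws of $(\Gamma,X_1,\dots,X_N)$, writing $X_i=r_iu_i$ with $\|u_i\|=1$.

- Under $\mathbb P$, the tensor $\Gamma$ is standard Gaussian, and given $\Gamma$ the $X_i$ are independent with law $\nu_\Gamma$.
- Under $\mathbb Q$, the $X_i$ are independent with law $\gamma$, and $\Gamma=\Gamma_0+\beta\sum_iu_i^{\otimes p}$ for an independent standard Gaussian tensor $\Gamma_0$.

Passing from $\mathbb P$ to $\mathbb Q$ is the planting technique of Achlioptas and Coja-Oghlan (2008), which El Alaoui et al. (2023) used for spherical spin glasses. Here we plant all the samples at once; see §B.2.

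**Lemma 4.** *For any number of samples $1\le N\le n^K$, we have $\mathrm{TV}(\mathbb P,\mathbb Q)=o(1)$, and whp all $X_i$ are regular.*

Let $\mathcal T_\Gamma$ be the set of regular $x$ such that
$$|G(x)-\beta^2|\le\tfrac1{10}\beta^2,\qquad\tfrac12\sigma^2n\le\|\nabla G(x)\|^2\le2\sigma^2n.$$
Under $\mathbb Q$ with one sample, $g(u_1)\sim\mathcal N(\beta,1)$ and $\xi(u_1)$ is standard Gaussian in $u_1^\perp$. So (2) and Lemma 4 give
$$\mathbb E\,\nu_\Gamma(\mathcal T_\Gamma)=1-o(1).\tag{4}$$

Below, $\hat X$ is the output of a method and $v=\hat X/\|\hat X\|$, with $v=0$ if $\hat X=0$. Thus $G(\hat X)=\beta g(v)$.

### 3.3 Lower bound for the forward method

Take $p=p_0$ and run $A$ on $X_1,\dots,X_N$. Under $\mathbb Q$, the vector $v$ is independent of $\Gamma_0$. Since $p$ is even, $g(v)\ge\langle\Gamma_0,v^{\otimes p}\rangle\ge-\beta$ whp. By Lemma 4, the set $\mathcal V=\{G\ge-\beta^2\}$ contains $\hat X$ whp under $\mathbb P$ as well. Together with (4), this gives a tensor $\Gamma$ for which
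$$A[\nu_\Gamma](\mathcal V)+\nu_\Gamma(\mathcal T_\Gamma)\ge\tfrac54.$$

The exact forward method lands far from $\mathcal V$. To see this, let $x\in\mathcal T_\Gamma$, $a=\nabla G(x)$ and $\epsilon'=\epsilon/(1+\epsilon)$. The image of $x$ is
$$x^+=x+\epsilon\nabla f(x)=(1+\epsilon)(x-\epsilon'a).$$
Suppose $\|z-x^+\|\le\frac14\epsilon\|a\|$. We have $G(z)=G(z/(1+\epsilon))$, so (3) gives
$$G(z)\le G(x)-\tfrac34\epsilon'\|a\|^2+\tfrac14\big(\tfrac54\epsilon'\|a\|\big)^2\le G(x)-\tfrac12\epsilon'\|a\|^2\le\big(\tfrac{11}{10}-\tfrac15\epsilon p\big)\beta^2<-\beta^2.$$
Thus $z\notin\mathcal V$. Under any coupling of $A[\nu_\Gamma]$ and $\mathsf F_\epsilon(\nu_\Gamma)$, the two points are therefore at least $\frac16\epsilon\sigma\sqrt n$ apart with probability at least $\frac14$. Hence $\mathcal E_{\mathsf F}(N)\ge\frac1{12}\epsilon\sigma\sqrt n\ge c\epsilon\sqrt{n/K}$.

### 3.4 Lower bound for the backward method

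Now $A$ receives $Y_i=X_i-\epsilon\nabla f(X_i)$. When $X_i$ is regular,
$$Y_i=(1-\epsilon)r_iu_i+\epsilon\sigma\sqrt n\,\xi_i/r_i,\tag{5}$$
where $\xi_i=\xi(u_i)$. We call this the *true experiment*.

In the *ideal experiment*, the pairs $(X_i,\xi_i)$ are independent, $X_i\sim\gamma$, and given $X_i$ the vector $\xi_i$ is standard Gaussian in $u_i^\perp$. We define $Y_i$ by (5) and run $A$ on these points. The ideal experiment does not depend on the choice of $p$. Put
$$q_i=\langle v,u_i\rangle,\qquad S_p=\sum_iq_i^p,\qquad\lambda_p=\frac{\epsilon p}{1-\epsilon}.$$
The next lemma describes the effect of an arbitrary method on $G$; see §B.3.

**Lemma 5.** *For each $p\in\{p_0,2p_0\}$, we can adjoin a random tensor $\Gamma$ to the ideal experiment so that the law of $(\Gamma,\hat X)$ is within $o(1)$ in total variation of its law in the true experiment, and whp*
$$G(\hat X)/\beta^2=(1+o(1))(1+\lambda_p)S_p+o(1).$$

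By (4), a correct output must make this ratio close to $1$. Consider the event $(1+\lambda_{p_0})S_{p_0}\ge2$ in the ideal experiment. If it has probability at least $\frac12$, choose $p=p_0$. Otherwise choose $p=2p_0$, and note that on the complement of the event,
$$(1+\lambda_{2p_0})S_{2p_0}\le2(1+\lambda_{p_0})S_{p_0}^2\le\frac8{1+\lambda_{p_0}}\le0.08.$$
In both cases $\hat X$ lies in $\mathcal V=\{|G-\beta^2|\ge\frac35\beta^2\}$ with probability at least $\frac12-o(1)$. By Lemma 5 and (4), some $\Gamma$ satisfies
$$A[\mu_{\nu_\Gamma}](\mathcal V)+\nu_\Gamma(\mathcal T_\Gamma)\ge\tfrac54.$$

For $x\in\mathcal T_\Gamma$ and $z\in\mathcal V$, inequality (3) gives
$$\frac{\sigma^2n}{2p}=\frac{\beta^2}2\le|G(z)-G(x)|\le\sigma\sqrt{2n}\,\|z-x\|+\tfrac14\|z-x\|^2.$$
This forces $\|z-x\|\ge\sigma\sqrt n/(4p)$. Every coupling of $A[\mu_{\nu_\Gamma}]$ and $\nu_\Gamma$ gives mass at least $\frac14$ to $\mathcal V\times\mathcal T_\Gamma$. Hence $\mathcal E_{\mathsf B}(N)\ge\sigma\sqrt n/(16p_0)\ge c\sqrt n/K^{3/2}$.

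## 4 Improving on Gaussian noise with more samples

For the upper bounds we select a potential from a finite list, and use it to move one fresh sample. The list comes from the following lemma; see §C.1.

**Lemma 6.** *For each integer $m\ge1$ there are $\nu_1,\dots,\nu_M\in\mathcal C$, with $\log M\le8n^{2m}$, such that for every $\nu\in\mathcal C$ some $j$ satisfies*
$$J_{\nu_j}(\nu)\le Cn/m\qquad\text{and}\qquad H_{\nu_j}(\nu)\le Cn/m^2.$$

The first bound comes from truncating Hermite expansions, a standard way to control metric entropy (compare Bizeul and Klartag, 2025). The second requires repeated refinement of the cover. It is what allows the backward method to reach the exponent $1/\epsilon$.

Write $\nu_j=e^{-f_j}$.

**Forward method.** Given inputs $X_1,\dots,X_N$, let $\hat\jmath$ minimize the average over $i<N$ of the score matching loss of Hyvärinen (2005),
$$h_j(X_i)=\|\nabla f_j(X_i)\|^2-2\Delta f_j(X_i).$$
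Output $X_N+\epsilon\nabla f_{\hat\jmath}(X_N)$.

**Backward method.** Define
$$\ell_f(y)=\max_x\Big\{f(x)-\frac1{2\epsilon}\|x-y\|^2\Big\}.\tag{6}$$
Given inputs $Y_1,\dots,Y_N$, let $\hat\jmath$ minimize the average of $\ell_{f_j}(Y_i)$ over $i<N$. Output $(I-\epsilon\nabla f_{\hat\jmath})^{-1}(Y_N)$, which is the maximizer in (6) for $f_{\hat\jmath}$ and $Y_N$.

**Lemma 7.** *Suppose $k=\frac{\log N}{\log n}\ge\max\{8,\frac1\epsilon\}$, and take $m=\lfloor k/4\rfloor$. Both methods have error at most $C\epsilon\sqrt{n/k}$ for every $\nu\in\mathcal C$.*

See §C.2 for the proof. For smaller $k$ we have $K\le2/\epsilon$, and Example 1 gives the required bound. This completes the proof of Theorem 1.

## 5 Discussion and future work

For well-conditioned targets and $C/\sqrt n\le\epsilon\le\frac14$, the obstacle to FB identified by Wibisono (2018) is a lack of information, which disappears at $n^{\Theta(1/\epsilon)}$ samples. The exception for Gaussian data is fragile. Replacing $\frac14$ in (3) and in §B.1 by a smaller constant, and decreasing $c_0$, gives hard targets whose Hessians are arbitrarily close to $I$. Only the constants in the lower bounds change.

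The lower bounds concern splittings in which the entropy step sees only samples. They do not apply when that step can query $f$. An example is the proximal sampler, which is consistent and converges exponentially under the logarithmic Sobolev inequality (Chen et al., 2022).

Besides Question 1, two problems remain. The methods of §4 search a very large list, and we do not know whether they can run in time $n^{O(1/\epsilon)}$. Also, Corollary 2 does not exclude a bias of order $\epsilon^{3/2}\sqrt n$, which is smaller than that of ULA. It would be interesting to know whether a gradient step followed by a stable method with polynomially many samples can attain it.

## Appendix A. Details for §2

### A.1 Proof of (1) (FB conserves the target)

The objective in (6) is strongly concave, and its maximizer at $y=x-\epsilon\nabla f(x)$ is $x$. Integrating $\frac1{2\epsilon}\|x-y\|^2\ge f(x)-\ell_f(y)$ against an optimal coupling gives
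$$-H(\rho)+\frac1{2\epsilon}W_2(\rho,\mu_\nu)^2\ge H_\nu(\rho)-\mathbb E_{\mu_\nu}\ell_f.$$
The coupling $(X,X-\epsilon\nabla f(X))$ shows that equality holds at $\rho=\nu$. So $\nu$ is the unique minimizer. $\square$

### A.2 Proof for Example 1 (Error of Gaussian noise)

Let $dX_t=-\nabla f(X_t)\,dt+\sqrt2\,dB_t$ with $X_0\sim\nu$, so that $X_t\sim\nu$ for all $t$. Since $\mathbb E_\nu\|\nabla f\|^2=\mathbb E_\nu\Delta f\le2n$, we have $\|X_t-X_s\|_{L^2}\le3\sqrt{n\epsilon}$ for $|t-s|\le\epsilon$. Now
$$X_0-\epsilon\nabla f(X_0)+\sqrt2B_\epsilon-X_\epsilon=\int_0^\epsilon(\nabla f(X_t)-\nabla f(X_0))\,dt,$$
$$X_0+\sqrt2B_\epsilon-(X_\epsilon+\epsilon\nabla f(X_\epsilon))=\int_0^\epsilon(\nabla f(X_t)-\nabla f(X_\epsilon))\,dt.$$
These are couplings for the backward and forward errors. Both right-hand sides have $L^2$ norm at most $6\epsilon^{3/2}\sqrt n$. $\square$

## Appendix B. Details for §3

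We may assume $2p\le\sqrt n$. Then $\log N\le\sqrt n\log n$, so a union of $N^2$ events of probability at most $2e^{-cn^{3/5}}$ has probability $o(1)$.

### B.1 Proof of Lemma 3 (Regularization)

**A supremum bound.** Let $P$ be a random homogeneous polynomial of degree $j\ge1$ in at most $n$ variables, with $P(u)\sim\mathcal N(0,1)$ for every unit $u$. On each great circle, $P$ is a trigonometric polynomial of degree at most $j$. By Bernstein's inequality, its Lipschitz constant in geodesic distance is at most $j\max|P|$.

Hence $\max|P|$ is at most twice the maximum over a Euclidean $\frac1{4j}$-net of the sphere, which we may take of size at most $(9j)^n$. A union bound gives
$$\Pr\Big(\max_{\|u\|=1}|P(u)|>6\sqrt{n\log(9j)}\Big)\le2(9j)^{-3n}.\tag{7}$$

**Part (a).** Let $x=ru$. We expand $g$ around $u$, as in Subag (2017). For a unit vector $v=tu+w$ with $w\perp u$,
$$g(v)=\sum_{j=0}^p\binom pj^{1/2}t^{p-j}g_j(w).$$
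Here $g_j$ is homogeneous of degree $j$ on $u^\perp$, and $g_j(w)\sim\mathcal N(0,\|w\|^{2j})$, because the terms in the expansion of $(tu+w)^{\otimes p}$ are orthogonal. In particular $g_0=g(u)$ and $g_1(w)=\langle\xi(u),w\rangle$.

With probability at least $1-e^{-n}$, we have $|g_0|\le6\sqrt n$, and every $g_j$ with $j\ge1$ obeys the bound in (7). In particular $\|\xi(u)\|\le9\sqrt n$. Assume this event.

The numbers $\pi_j=\binom pjt^{2(p-j)}\|w\|^{2j}$ are binomial probabilities, so $\sum_jj(j-1)\pi_j\le p^2\|w\|^4$. By Cauchy–Schwarz, the terms with $j\ge2$ contribute at most
$$6\sqrt n\sum_{j\ge2}\sqrt{\pi_j\log(9j)}\le6\sqrt n\,p\|w\|^2\Big(\sum_{j\ge2}\frac{\log(9j)}{j(j-1)}\Big)^{1/2}.$$
Let $d=\|v-u\|$, so that $\|w\|\le d$ and $1-t=d^2/2$. For $j=0,1$ we use $|1-t^p|\le pd^2/2$ and $|1-t^{p-1}|\le\min\{2,pd^2/2\}\le\sqrt p\,d$. Altogether, for every unit $v$,
$$|g(v)-g(u)-\sqrt p\langle\xi(u),v\rangle|\le Cp\sqrt n\,d^2.$$

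For $y\ne0$ take $v=y/\|y\|$, so that $d\le2\|y-x\|/r$. The remainder in (3) equals
$$\beta\big(g(v)-g(u)-\sqrt p\langle\xi(u),v\rangle\big)+\beta\sqrt p\,\langle\xi(u),v-u\rangle\,(1-\|y\|/r).$$
Its absolute value is at most $C\beta p\sqrt n\,\|y-x\|^2/r^2\le Cc_0\|y-x\|^2$. For $y=0$ the absolute value is $|G(x)|\le6\beta\sqrt n\le Cc_0r^2$. So (3) holds when $c_0$ is small.

**Part (b).** We use a double envelope in the spirit of Lasry and Lions (1986). Let $\underline G$ be the largest function below $G$ such that $\underline G+\frac14\|\cdot\|^2$ is convex. Let $\tilde G$ be the smallest function above $\underline G$ such that $\tilde G-\frac14\|\cdot\|^2$ is concave.

Constant functions satisfy both convexity conditions, so both envelopes exist and are bounded by $\sup|G|$. Both are even. The map $G\mapsto\tilde G$ is monotone and commutes with adding constants, so it is continuous in the supremum norm.

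For any $y$ and $h$,
$$\underline G(y)\le\tfrac12\big(\underline G(y+h)+\underline G(y-h)\big)+\tfrac14\|h\|^2\le\tfrac12\big(\tilde G(y+h)+\tilde G(y-h)\big)+\tfrac14\|h\|^2.$$
As a function of $y$, the right-hand side competes in the definition of $\tilde G$, so it is at least $\tilde G(y)$. Thus the continuous function $\tilde G+\frac14\|\cdot\|^2$ is midpoint convex, hence convex.

It follows that $\nabla\tilde G$ exists and is $\frac12$-Lipschitz. The even function $\frac12\|x\|^2-\tilde G(x)$ has Hessian between $\frac12I$ and $\frac32I$, so $\nu_\Gamma\in\mathcal C$.

Finally, let $x$ be regular and put $P_\pm(y)=G(x)+\langle\nabla G(x),y-x\rangle\pm\frac14\|y-x\|^2$. By (3) and the definitions, $P_-\le\underline G\le\tilde G\le P_+$. So $\tilde G$ and $G$ agree to first order at $x$. $\square$

### B.2 Proof of Lemma 4 (Planting)

Let $\mathcal R$ be the set of regular points. Lemma 3(a) and the Chernoff bound $\gamma(\|x\|<\frac12\sqrt n)\le e^{-0.3n}$ give $\mathbb E\,\gamma(\mathcal R^c)\le2e^{-0.3n}$. So $\gamma(\mathcal R^c)\le e^{-n/4}$ whp. By (7), we also have $\sup|G|\le6\sigma n\le n/100$ whp.

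Let $Z=\mathbb E_\gamma e^G$ and $\nu'_\Gamma=e^G\gamma/Z$. On the two events above, both $\nu_\Gamma$ and $\nu'_\Gamma$ give $\mathcal R^c$ mass at most $e^{-n/5}$. They also coincide when conditioned on $\mathcal R$. Hence all $X_i$ are regular whp under $\mathbb P$. Moreover, $\mathrm{TV}(\mathbb P,\mathbb P')=o(1)$, where $\mathbb P'$ is defined like $\mathbb P$ with $\nu'_\Gamma$ in place of $\nu_\Gamma$.

Put $s=\sum_iu_i^{\otimes p}$. Since $p$ is even, $\|s\|^2\ge N$. Relative to the product of the standard Gaussian laws, $\mathbb P'$ has density $e^{\beta\langle\Gamma,s\rangle}Z^{-N}$, and $\mathbb Q$ has density $e^{\beta\langle\Gamma,s\rangle-\beta^2\|s\|^2/2}$. Jensen's inequality gives
$$\mathbb E_{\mathbb Q}\log\frac{d\mathbb Q}{d\mathbb P'}\le N\log\mathbb E_{\mathbb Q}\big[Ze^{-\beta^2/2}\big]=N^2\log\mathbb E\,e^{\beta^2\varrho^p},$$
where $\varrho$ is the inner product of two independent uniform unit vectors.

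The even moments of $\sqrt n\,\varrho$ are at most those of $\mathcal N(0,1)$, and $\beta^2\le n/8$. By Cauchy–Schwarz,
$$\mathbb E\,e^{\beta^2\varrho^p}-1\le\beta^2\,\mathbb E\big[\varrho^pe^{n\varrho^2/8}\big]\le2^{1/4}\beta^2(2p/n)^{p/2}\le n^{1-p/4}.$$
So the relative entropy is at most $N^2n^{1-p/4}=o(1)$. Pinsker's inequality finishes the proof. $\square$

### B.3 Proof of Lemma 5 (Output of an arbitrary method)

By Lemma 4, we may replace the true experiment by $\mathbb Q$, with $Y_i$ defined by (5). Whp, $|\langle u_i,u_j\rangle|\le n^{-1/5}$ for all $i\ne j$. We work on this event.

**Step 1: Conditioning on the gradients.** Define $D_i:u_i^\perp\to(\mathbb R^n)^{\otimes p}$ by
$$D_ih=p^{-1/2}\sum_{l=1}^pu_i^{\otimes(l-1)}\otimes h\otimes u_i^{\otimes(p-l)}.$$
This is an isometry with range orthogonal to $u_i^{\otimes p}$, and $\xi_i=D_i^\top\Gamma$. For $i\ne j$, both $\|D_i^\top D_j\|_{\rm op}$ and $\|D_i^\top u_j^{\otimes p}\|$ are at most
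$$p\,n^{-(p-2)/5}\le n^{-p/6}\le(nN)^{-10}.$$

Let $D=(D_1,\dots,D_N)$, $\Sigma=D^\top D$ and $b=\beta D^\top s$, with $s$ as in §B.2. Then $\|\Sigma-I\|_{\rm HS}$ and $\|b\|$ are at most $(nN)^{-8}$.

Given the $X_i$, the vector $\xi=(\xi_i)_i$ has law $\mathcal N(b,\Sigma)$, which is within $o(1)$ of $\mathcal N(0,I)$ in total variation. Given the $X_i$ and $\xi$, the tensor $\Gamma$ is Gaussian with covariance at most $I$ and mean
$$\beta s+D\Sigma^{-1}(\xi-b).$$
Adjoin $\Gamma$ to the ideal experiment using this conditional law, independently of the randomness of $A$. (Off our event, define $\Gamma$ arbitrarily.) This proves the total variation claim.

From now on we are in the ideal experiment. Whp, all $r_i^2$ and $\|\xi_i\|^2$ lie within $n^{4/5}$ of $n$. The conditional mean of $\Gamma$ is then within distance $1$ of $\beta s+D\xi$. The vector $v$ is conditionally independent of $\Gamma$, and $\beta\to\infty$. So whp
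$$\frac{G(\hat X)}{\beta^2}=\sum_iq_i^p+\frac{\sqrt p}\beta\sum_iq_i^{p-1}\langle v,\xi_i\rangle+o(1).\tag{8}$$
The lemma is trivial when $v=0$, so assume $\|v\|=1$.

**Step 2: The direction that $A$ cannot see.** Let $e_i=\xi_i/\|\xi_i\|$ and $y_i=Y_i/\|Y_i\|$. By (5), $y_i=\cos\theta_i\,u_i+\sin\theta_i\,e_i$, where
$$\tan\theta_i=\frac{\epsilon\sigma\sqrt n\,\|\xi_i\|}{(1-\epsilon)r_i^2}.$$
Whp, $\theta_i\le\sigma$ for all $i$. Let $\omega_i=-\sin\theta_i\,u_i+\cos\theta_i\,e_i$.

The orthonormal pair $(u_i,e_i)$ is uniformly distributed and independent of $(r_i,\|\xi_i\|)$. So the same is true of $(y_i,\omega_i)$. The inputs of $A$ are functions of $(y_i,r_i,\|\xi_i\|)_i$. Given these variables and $v$, each $\omega_i$ is therefore uniform on the unit sphere of $y_i^\perp$.

Put $\zeta_i=\langle v,\omega_i\rangle$. Since $e_i=\tan\theta_i\,u_i+\omega_i/\cos\theta_i$,
$$\frac{\sqrt p}\beta\langle v,\xi_i\rangle=\lambda_p\frac{\|\xi_i\|^2}{r_i^2}\,q_i+\frac{p\|\xi_i\|}{\sigma\sqrt n\cos\theta_i}\,\zeta_i.$$
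Substitute this in (8). Each $q_i^p$ is nonnegative, so the first term contributes $(1+o(1))\lambda_pS_p$. As $p/\sigma\le Cp^{3/2}$, it remains to show that whp
$$p^{3/2}\sum_i|q_i|^{p-1}|\zeta_i|=o(1).\tag{9}$$

**Step 3: Only one sample matters.** Let $t_i=\langle v,y_i\rangle$, and let $i^*$ be the first index maximizing $|t_i|$. We have $|q_i-t_i|\le\theta_i\le0.01$.

If some $i\ne i^*$ had $|q_i|>0.8$, then $|q_{i^*}|>0.78$. This contradicts $q_i^2+q_{i^*}^2\le1+n^{-1/5}$. Next, the Gram matrix of the tensors $u_i^{\otimes p/4}$ has norm at most $1+Nn^{-p/20}\le2$, so $\sum_iq_i^{p/2}\le2$. Finally, $\max_i|\zeta_i|\le n^{-1/5}$ whp. The indices $i\ne i^*$ therefore contribute to (9) at most
$$2p^{3/2}(0.8)^{p/2-1}n^{-1/5}=o(1).$$

For the remaining index we drop the subscript. It is determined by the conditioning in Step 2, so $\zeta=\chi\sqrt{1-t^2}$ with $\mathbb E\chi^2\le1/(n-1)$. Projecting $y$ and $u$ onto $v^\perp$ gives $\sqrt{1-t^2}\le\sqrt{1-q^2}+\theta$. Both $|q|^{p-1}\sqrt{1-q^2}$ and $\theta$ are at most $p^{-1/2}$. So this index contributes at most $2p|\chi|$, which is $o(1)$ whp because $p/\sqrt n\to0$. $\square$

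## Appendix C. Details for §4

We use two published results.

- **Contraction theorem** (Caffarelli, 2000). If $\nabla^2V\preceq aI$ and $\nabla^2V'\succeq bI$ with $a,b>0$, the optimal transport map from $e^{-V}$ to $e^{-V'}$ is $\sqrt{a/b}$-Lipschitz.
- **HWI inequality** (Otto and Villani, 2000). If $\nu'$ is log-concave, then $H_{\nu'}(\nu)\le W_2(\nu,\nu')\sqrt{J_{\nu'}(\nu)}$.

For $\nu\in\mathcal C$, let $T_\nu$ be the optimal map from $\gamma$ to $\nu$. It is $\sqrt2$-Lipschitz. Integration by parts gives $\mathbb E_\nu\|X\|^2\le2\,\mathbb E_\nu\langle X,\nabla f(X)\rangle=2n$.

### C.1 Proof of Lemma 6 (Covering)

**Covering a Sobolev ball.** Let $\mathcal B_R$ be the set of maps $w:\mathbb R^n\to\mathbb R^{2n}$ with $\mathbb E_\gamma[\|w\|^2+\|\nabla w\|_{\rm HS}^2]\le R^2$. The Hermite components of $w$ of degree at least $m$ have total $L^2(\gamma)$ norm at most $R/\sqrt m$. The rest lies in a ball of radius $R$ in dimension at most $2n(n+1)^{m-1}$. By the volume bound, $\mathcal B_R$ splits into at most
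$$M_0=(1+2\sqrt m)^{2n(n+1)^{m-1}}$$
parts of $L^2(\gamma)$ diameter at most $4R/\sqrt m$. The same holds for maps into $\mathbb R^n$.

**First partition.** The map $(T_\nu,\nabla f\circ T_\nu)$ lies in $\mathcal B_R$ with $R^2=14n$. This splits $\mathcal C$ into at most $M_0$ cells. For $\nu=e^{-f}$ and $\nu'=e^{-f'}$ in one cell, $W_2(\nu,\nu')\le C\sqrt{n/m}$ and
$$\sqrt{J_{\nu'}(\nu)}\le\|\nabla f\circ T_\nu-\nabla f'\circ T_{\nu'}\|_{L^2(\gamma)}+2\|T_\nu-T_{\nu'}\|_{L^2(\gamma)}\le C\sqrt{n/m}.\tag{10}$$

**Refinement.** Consider a subset of a cell with $W_2$ diameter at most $a\sqrt n\,m^{-3/2}$, and fix $\nu_0=e^{-f_0}$ in it. By HWI and (10), each $\nu$ in the subset satisfies
$$H_{\nu_0}(\nu)\le Can/m^2.\tag{11}$$

Let $U_\nu$ be the optimal map from $\nu_0$ to $\nu$. Both $U_\nu$ and its inverse are $2$-Lipschitz, so $\nabla U_\nu$ is almost everywhere symmetric with eigenvalues in $[\frac12,2]$. As in Cordero-Erausquin (2002), we change variables, use the strong convexity of $f_0$, and integrate by parts:
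$$\begin{aligned}H_{\nu_0}(\nu)&=\mathbb E_{\nu_0}\big[f_0\circ U_\nu-f_0-\log\det\nabla U_\nu\big]\\&\ge\mathbb E_{\nu_0}\big[\tfrac14\|U_\nu(X)-X\|^2+\operatorname{Tr}(\nabla U_\nu-I)-\log\det\nabla U_\nu\big]\\&\ge\tfrac18\,\mathbb E_{\nu_0}\big[\|U_\nu(X)-X\|^2+\|\nabla U_\nu-I\|_{\rm HS}^2\big].\end{aligned}$$
The last line uses $t-1-\log t\ge\frac18(t-1)^2$ on $(0,2]$.

Thus $w_\nu=(U_\nu-I)\circ T_{\nu_0}$ lies in $\mathcal B_R$ with $R^2=Can/m^2$. Also $W_2(\nu,\nu')\le\|w_\nu-w_{\nu'}\|_{L^2(\gamma)}$. So the subset splits into at most $M_0$ parts of $W_2$ diameter at most $C_1\sqrt a\,\sqrt n\,m^{-3/2}$, for a universal $C_1\ge1$.

**Iteration.** Each refinement replaces $a$ by $C_1\sqrt a$, starting from $a=Cm$. After $m$ refinements, $a\le C_1^2(Cm)^{2^{-m}}\le C$. Choose one member of each final part. The two claimed bounds follow from (10) and (11). Since $n\ge5$, the number of parts satisfies
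$$\log M\le(m+1)\log M_0\le8m^2(n+1)^m\le8n^{2m}.\qquad\square$$

### C.2 Proof of Lemma 7 (Errors of the two methods)

**Selection error.** Let $X\sim\nu$ and $Y=X-\epsilon\nabla f(X)$, so that $\|Y\|\le\|X\|$. We have $|h_j(x)|\le4\|x\|^2+4n$. The normalization of $\nu_j$ gives $0\le f_j(x)\le2n+\|x\|^2$, and hence $0\le\ell_{f_j}(y)\le2n+2\|y\|^2$.

Since $T_\nu$ is $\sqrt2$-Lipschitz and $\mathbb E\|X\|^2\le2n$, the variable $\|X\|^2$ has sub-exponential norm at most $Cn$. The same then holds for all the losses. We have $N\ge n^{4m}$ and $\log M\le8n^{2m}$. By Bernstein's concentration inequality and a union bound, the expected maximum over $j$ of the gap between empirical and population loss is at most
$$Cn\sqrt{\log(2M)/N}\le Cn^{1-m}\le Cn/m^2.$$
So in expectation, the population loss of $\hat\jmath$ exceeds the smallest one by at most $Cn/m^2$.

**Forward method.** Integration by parts gives $\mathbb E\,h_j(X)=J_{\nu_j}(\nu)-\mathbb E_\nu\|\nabla f\|^2$. With Lemma 6, this yields $\mathbb E\,J_{\nu_{\hat\jmath}}(\nu)\le Cn/m$.

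Couple the output with $X_N+\epsilon\nabla f(X_N)$. Since $X_N$ is independent of $\hat\jmath$ and $m\ge k/8$, the squared error is at most $\epsilon^2\,\mathbb E\,J_{\nu_{\hat\jmath}}(\nu)\le C\epsilon^2n/k$.

**Backward method.** The function $x\mapsto f_j(x)-\frac1{2\epsilon}\|x-Y\|^2$ has Hessian between $-\frac1\epsilon I$ and $-\frac1{2\epsilon}I$. Its gradient at $X$ is $\delta_j=\nabla f_j(X)-\nabla f(X)$. So its maximizer is within $2\epsilon\|\delta_j\|$ of $X$, and its maximum exceeds its value at $X$ by an amount between $\frac\epsilon2\|\delta_j\|^2$ and $\epsilon\|\delta_j\|^2$.

Since $\ell_f(Y)=f(X)-\frac1{2\epsilon}\|X-Y\|^2$, taking expectations gives
$$H_{\nu_j}(\nu)+\tfrac\epsilon2J_{\nu_j}(\nu)\le\mathbb E\big[\ell_{f_j}(Y)-\ell_f(Y)\big]\le H_{\nu_j}(\nu)+\epsilon J_{\nu_j}(\nu).$$
By Lemma 6 and the selection bound,
$$\tfrac\epsilon2\,\mathbb E\,J_{\nu_{\hat\jmath}}(\nu)\le\frac{Cn}{m^2}+\frac{C\epsilon n}m\le\frac{C\epsilon n}k,$$
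where we used $m\ge k/8\ge1/(8\epsilon)$.

Write $Y_N=X_N-\epsilon\nabla f(X_N)$ with $X_N\sim\nu$, and couple the output with $X_N$. The squared error is at most $4\epsilon^2\,\mathbb E\,J_{\nu_{\hat\jmath}}(\nu)\le C\epsilon^2n/k$. $\square$
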